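# Optimal Deterministic Ridge Regression Coresets for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

In ridge regression, one is given $A\in\mathbb R^{n\times d}$, $B\in\mathbb R^{n\times d'}$ and $\lambda\ge0$, and minimizes $\|AX-B\|_F^2+\lambda\|X\|_F^2$. An $\epsilon$-coreset is a reweighted subset of the rows whose own ridge solution is within a factor $1+\epsilon$ of optimal. Let $\sigma_j$ be the nonzero singular values of $A$, let $\tau_j=\sigma_j^2/(\sigma_j^2+\lambda)$, and let $\mathtt{sd}_\lambda=\sum_j\tau_j$ be the statistical dimension. Kacham and Woodruff (2020) deterministically construct $\epsilon$-coresets with $O((\mathtt{sd}_\lambda+d')/\epsilon)$ rows. We reduce this, also deterministically, to

$$O\Big(\sum_j\min(d',\ \tau_j/\epsilon)\Big).$$

This is $O(\mathtt{sd}_\lambda/\epsilon)$ for every $d'$. For fixed $d'$, it is sublinear in $1/\epsilon$ under polynomial spectral decay and logarithmic under geometric decay.

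We then determine the worst-case coreset size for *every* list of singular values, every $\lambda$ and every $d'$, up to constant factors in the size and in $\epsilon$. The bound above is optimal whenever some $\tau_j$ lies in $[\epsilon,1-\epsilon]$. When the spectrum jumps over this interval, fewer rows can suffice, and we give matching bounds there too. In terms of the statistical dimension alone, the optimal size is $(1+o(1))\mathtt{sd}_\lambda/\epsilon$ as $\epsilon\to0$, for $\mathtt{sd}_\lambda\ge1$ and every $d'$. Finally, we improve the communication cost of deterministic distributed ridge regression.

## 1 Introduction

A large regression problem can often be replaced by a small one made of its own data points. Such a summary is interpretable, inherits the sparsity of the input, and is cheap to transmit. Write

$$f(X)=\|AX-B\|_F^2+\lambda\|X\|_F^2,\qquad \mathrm{OPT}=\min_X f(X).$$

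For weights $w\in\mathbb R^n_{\ge0}$ and $W=\operatorname{diag}(w)$, let $\tilde X$ minimize

$$\|W^{1/2}(AX-B)\|_F^2+\lambda\|X\|_F^2,$$

taking the minimizer of least norm if there are several. The weights are an *$\epsilon$-coreset* if $f(\tilde X)\le(1+\epsilon)\mathrm{OPT}$. The size of the coreset is the number of nonzero weights.

The statistical dimension is the usual measure of difficulty for this problem, but it compresses the spectrum to one number. We ask how many rows are needed when the whole spectrum is taken into account, and whether they can be found without randomness.

### 1.1 Previous Work

The closest work is Kacham and Woodruff (2020), which followed the deterministic least squares coresets of Boutsidis et al. (2013). They obtain $O((\mathtt{sd}_\lambda+d')/\epsilon)$ rows from the sparsifiers of Batson et al. (2012) and Cohen et al. (2016). Their $\Omega(\mathtt{sd}_\lambda/\epsilon)$ lower bound has equal singular values, $d'=d$ and $1/\epsilon=O(d)$. It leaves other spectra, and small $d'$, open.

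Randomized bounds without $d'$ are known. Avron et al. (2017) sketch ridge regression to $\tilde O(\mathtt{sd}_\lambda/\epsilon)$ rows. For row sampling without regularization, see Chen and Price (2019) and Woodruff and Yasuda (2024). These bounds are at least linear in $1/\epsilon$. Gajjar et al. (2026) prove lower bounds of order effective dimension over $\epsilon$ on the number of labels queried. Those do not apply to coresets, which are chosen after reading all labels.

For $\lambda=0$, exact recovery takes $2d$ weighted rows in the worst case with one response (Hanneke et al., 2025), and $(d'+1)d$ in general (Zhang, 2026a). Zhang (2026b) and Liu and Wang (2026) study budgets between $d$ and $2d$. In that setting every $\tau_j$ equals $1$, so the effects studied here do not arise.

Our methods draw on several sources.

- Barrier potentials come from Batson et al. (2012), and sparsification by multiplicative discrepancy steps from Reis and Rothvoss (2020). Jambulapati et al. (2024), Lau et al. (2025) and Friedland (2026) construct spectral sparsifiers that also obey linear constraints. We need a version that depends on a trace rather than a dimension and controls two further errors.
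- Our deletion step has the form of the pruning update of Hassibi and Stork (1992).
- Matching the leading directions exactly and paying for a spectral tail is familiar from quadrature and sampling recovery (Hayakawa et al., 2022; Dolbeault et al., 2023; Neumayer et al., 2026).
- The weight correction in Section 3.2 resembles the debiasing of sampled inverses by Niu et al. (2025).

### 1.2 Our Contributions

Order the nonzero singular values as $\sigma_1\ge\sigma_2\ge\cdots$ and define

$$D(\epsilon)=\sum_j\min(d',\tau_j/\epsilon).$$

**Theorem 1.1.** *For all $A$, $B$, $\lambda\ge0$ and $0<\epsilon\le1$, an $\epsilon$-coreset of size $O(D(\epsilon))$ can be computed in deterministic polynomial time. So can an $\epsilon$-coreset of size at most $(1+O(\epsilon^{1/4}))\,\mathtt{sd}_\lambda/\epsilon+5$.*

The table compares this with the earlier bound. Here $1\le k\le d$, and $\alpha>1$ is fixed.

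| Input | Kacham and Woodruff | Theorem 1.1 |
|---|---|---|
| arbitrary | $O((\mathtt{sd}_\lambda+d')/\epsilon)$ | $(1+o(1))\mathtt{sd}_\lambda/\epsilon+5$ |
| $d'=1$, $\sigma_j^2/\lambda=(k/j)^\alpha$ | $O(k/\epsilon)$ | $O(k/\epsilon^{1/\alpha})$ |
| $d'=1$, $\sigma_j^2/\lambda=2^{k-j}$ | $O(k/\epsilon)$ | $O(k+\log(1/\epsilon))$ |

The answer for a general spectrum involves one more parameter. Let $h$ be the number of $j$ with $\tau_j\ge\epsilon$. Put $\Psi(\epsilon)=0$ if $h=0$, and otherwise put

$$\rho=\min\Big(1,\sqrt{\frac{\lambda}{\epsilon\sigma_h^2}}\Big),\qquad
\Psi(\epsilon)=\sum_{j\le h}\min\Big(d',\frac{\tau_j}{\epsilon}\Big)+\max\Big(\rho,\frac{\rho^2}{\epsilon}\Big)\sum_{j>h}\tau_j .$$

Always $\Psi(\epsilon)\le D(\epsilon)$. If some $\tau_j$ lies in $[\epsilon,1-\epsilon]$, then $\rho=1$ and the two are equal.

**Theorem 1.2.** *Fix any list of positive singular values, any $\lambda\ge0$, any $d'\ge1$ and any $0<\epsilon\le1/8$.*

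*(a) Every input with these parameters has an $O(\epsilon)$-coreset of size $O(\Psi(\epsilon))$, computable in deterministic polynomial time.*

*(b) For some input with exactly these parameters, every $(\epsilon/4)$-coreset has size $\Omega(\Psi(\epsilon))$.*

For example, suppose $\epsilon\le1/32$ and some $\tau_j$ lies in $[4\epsilon,1-4\epsilon]$. Since $D(4\epsilon)\ge D(\epsilon)/4$, the worst-case size of an $\epsilon$-coreset for that spectrum is $\Theta(D(\epsilon))$.

For rows divided among $s$ servers, with at most $t$ nonzeros in each row of $[A,B]$, Kacham and Woodruff communicate $O(st(\min(s\cdot\mathtt{sd}_\lambda,\operatorname{rank}A)+d')/\epsilon)$ words. We remove both $d'$ and the second factor of $s$.

**Theorem 1.3.** *For $0<\epsilon\le1$, a deterministic one-round protocol finds a $(1+\epsilon)$-approximate solution using $O(st(1+\mathtt{sd}_\lambda/\epsilon))$ words.*

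Lastly, the leading constant in Theorem 1.1 is optimal, even with one response.

**Theorem 1.4.** *For all $k\ge1$, $d'\ge1$ and $0<\epsilon<1/9$, there is an input with $\mathtt{sd}_\lambda=k$ on which every $\epsilon$-coreset has size at least $(1-3\sqrt\epsilon)k/\epsilon$.*

### 1.3 Notation

We use $\|\cdot\|$ for Euclidean norm, $\|\cdot\|_F$ for Frobenius norm and $\|\cdot\|_2$ for operator norm. The rows of matrices $U$ and $R$, written as columns, are $u_i$ and $r_i$. For a positive semidefinite quadratic form $Q$ and a set $J$ of coordinates, let

$$\mu_J(Q)=\sum_{i\in J}\sqrt{Q(e_i)}.$$

Implicit constants in the theorems are absolute. Running times count exact real operations, including square roots and singular value decompositions.

### 1.4 Preliminaries

Assume $A\ne0$. The columns of every $\tilde X$ lie in the row space of $A$. Passing to that space and rotating, we may assume $A^TA=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)\succ0$. Let $X^*$ be the optimum and $H=A^TA+\lambda I$. Expanding $f$ at $X^*$ gives

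$$f(X)=\mathrm{OPT}+\|H^{1/2}(X-X^*)\|_F^2. \tag{1.1}$$

Let $U=AH^{-1/2}$, so that $U^TU=\operatorname{diag}(\tau_1,\dots,\tau_d)$.

**Lemma 1.5.** *Let $R=B-AX^*$, $E=U^T(W-I)U$ and $G=U^T(W-I)R$. If $\|E\|_2<1$, then*

$$f(\tilde X)-\mathrm{OPT}\le \|G\|_F^2/(1-\|E\|_2)^2 .$$

*Proof.* We have $A^TR=\lambda X^*$, so the weighted normal equations read

$$(A^TWA+\lambda I)(\tilde X-X^*)=A^T(W-I)R.$$

Equivalently, $(I+E)H^{1/2}(\tilde X-X^*)=G$. Now apply (1.1). □

Also $\mathrm{OPT}=\|B\|_F^2-\|U^TB\|_F^2$, so the empty coreset has cost

$$f(0)\le\mathrm{OPT}/(1-\tau_1)\quad\text{when }\tau_1<1. \tag{1.2}$$

## 2 Upper Bounds for Sparsification with Side Conditions

We start from unit weights and delete rows through updates $w_i\leftarrow w_i(1+z_i)$. The first lemma supplies the vector $z$.

### 2.1 Deleting One Row

**Lemma 2.1.** *Let $Q_1,\dots,Q_q$ be positive semidefinite forms on $\mathbb R^J$, and let $\omega_1,\dots,\omega_q>0$ sum to $1$. Let $V\subseteq\mathbb R^J$ be a subspace of dimension at least $v\ge1$. In polynomial time one can find $z\in V\cap[-1,1]^J$, with some entry equal to $-1$, such that*

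$$\sqrt{Q_a(z)}\le\frac{\mu_J(Q_a)}{\omega_av}\quad\text{for all }a.$$

*Proof.* Discard the zero forms and let $Q=\sum_a\omega_a^2Q_a/\mu_J(Q_a)^2$. Then $\mu_J(Q)\le1$, and it suffices to achieve $Q(z)\le v^{-2}$. If $Q$ vanishes at a nonzero vector of $V$, rescale that vector.

Otherwise view $Q$ as a matrix, let the columns of $N$ be a basis of $V$, and put $K=N(N^TQN)^{-1}N^T\succeq0$. Then $KQK=K$. Cauchy–Schwarz for the form $Q$ gives

$$v\le\operatorname{tr}(QK)=\sum_ie_i^TQKe_i\le\sum_i\sqrt{Q_{ii}K_{ii}}\le\max_i\sqrt{K_{ii}}.$$

For a maximizing $i$, take $z=-Ke_i/K_{ii}\in V$. Then $z_i=-1$, every $|z_j|\le\sqrt{K_{jj}/K_{ii}}\le1$, and $Q(z)=1/K_{ii}\le v^{-2}$. □

### 2.2 Linear, Spectral and Euclidean Conditions

For the rest of Section 2, we are given:

- vectors $u_1,\dots,u_n\in\mathbb R^d$ with $T=\sum_iu_iu_i^T\preceq I$ and $k=\operatorname{tr}T>0$;
- vectors $c_1,\dots,c_n\in\mathbb R^p$, where $p\ge0$;
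- vectors $g_1,\dots,g_n$ in a Euclidean space, with $\Gamma=\sum_i\|g_i\|$.

For weights $w$, write $E=\sum_i(w_i-1)u_iu_i^T$ and $G=\sum_i(w_i-1)g_i$.

**Theorem 2.2.** *Let $0<\delta\le1/3$, and let $M$ be a positive integer with $\eta:=6\delta^{-1}\sqrt{k/M}\le1$. In deterministic polynomial time one can find $w\ge0$ with at most $M+p+4$ nonzero entries such that*

$$\sum_i(w_i-1)c_i=0,\qquad\|E\|_2\le\eta,\qquad\|G\|\le\frac{\Gamma}{(1-2\delta)\sqrt M}.$$

*Proof.* **The potential.** For $\|E\|_2<\beta\le1$, put $S_\pm=(\beta I\pm E)^{-1}$ and

$$\Phi(E,\beta)=\operatorname{tr}\big[(I+T)(S_++S_-)\big]-\frac{2d}{\beta}
=\frac{2k}{\beta}+2\sum_{j\ge1}\frac{\operatorname{tr}[(I+T)E^{2j}]}{\beta^{2j+1}}.$$

This is decreasing and convex in $\beta$. Let $\Phi'=-\partial\Phi/\partial\beta$.

Suppose $\operatorname{tr}E=0$. Then $\sum_iw_iu_iu_i^T=T+E$ has trace $k$ and is at most $I+T$. Comparing power series term by term gives

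$$\sum_iw_iu_i^T(S_++S_-)u_i\le\Phi,\qquad \sum_iw_iu_i^T(S_+^2+S_-^2)u_i\le\Phi'. \tag{2.1}$$

Start with $w=\mathbf 1$ and $\beta=\eta/2$. We maintain

$$\|E\|_2<\beta,\quad\Phi\le\Phi_0:=4k/\eta,\quad\operatorname{tr}E=0,\quad\sum_iw_i\|g_i\|=\Gamma,\quad\sum_i(w_i-1)c_i=0.$$

**One step.** Suppose $w$ has $\ell>M+p+4$ nonzero entries, and put $v=\ell-p-4$. Each step will reduce $\ell$, so the sum of $v^{-2}$ over all steps is at most $1/M$.

First increase $\beta$ by $\zeta=4\Phi_0/(\delta v)^2$. These increases total at most $4\Phi_0/(\delta^2M)=4\eta/9$, so $\beta<\eta$ throughout. Evaluate $S_\pm$, $\Phi$ and $\Phi'$ at the new $\beta$. By convexity,

$$\Phi+\zeta\Phi'\le\Phi_0. \tag{2.2}$$

For $z$ supported on the support of $w$, let $\Delta=\sum_iz_iw_iu_iu_i^T$ and define

$$Q_1(z)=\Big\|\sum_iz_iw_ig_i\Big\|^2,\quad Q_2(z)=\sum_\pm\|S_\pm^{1/2}\Delta S_\pm^{1/2}\|_F^2,\quad Q_3(z)=\sum_\pm\|S_\pm^{1/2}\Delta S_\pm\|_F^2.$$

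Write $\mu$ for $\mu_{\operatorname{supp}w}$. Let $x_i$ and $y_i$ be the $i$-th summands of the two sums in (2.1). Then $Q_2(e_i)\le x_i^2$ and $Q_3(e_i)\le x_iy_i$. Hence

$$\mu(Q_1)=\Gamma,\qquad\mu(Q_2)\le\Phi_0,\qquad\mu(Q_3)\le\sqrt{\Phi_0\Phi'}.$$

Impose the following $p+4$ homogeneous linear equations on $z$:

$$\begin{gathered}\sum_iz_iw_ic_i=0,\qquad\operatorname{tr}\Delta=0,\qquad\sum_iz_iw_i\|g_i\|=0,\\ \sum_iz_iw_i\langle G,g_i\rangle=0,\qquad\operatorname{tr}\big[(I+T)(S_+\Delta S_+-S_-\Delta S_-)\big]=0.\end{gathered} \tag{2.3}$$

Lemma 2.1 provides a solution with entries in $[-1,1]$, one of them $-1$, such that

$$\sqrt{Q_1(z)}\le\frac{\mu(Q_1)}{(1-2\delta)v},\qquad\sqrt{Q_a(z)}\le\frac{\mu(Q_a)}{\delta v}\quad(a=2,3). \tag{2.4}$$

Replace $w_i$ by $w_i(1+z_i)$. The weights stay nonnegative, their support shrinks, and the three linear invariants are preserved.

**The errors.** The matrices $Y_\pm=\pm S_\pm^{1/2}\Delta S_\pm^{1/2}$ satisfy

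$$\|Y_\pm\|_2\le\Phi_0/(\delta M)=\delta\eta/9\le1/2.$$

Thus $\beta I\pm(E+\Delta)=S_\pm^{-1/2}(I+Y_\pm)S_\pm^{-1/2}\succ0$, and $(I+Y_\pm)^{-1}\preceq I-Y_\pm+2Y_\pm^2$. In the resulting bound on the potential, the linear terms cancel by the last equation of (2.3). Since $I+T\preceq2I$,

$$\Phi(E+\Delta,\beta)\le\Phi+4Q_3(z)\le\Phi+\zeta\Phi'\le\Phi_0.$$

So all invariants are preserved, and $\|E\|_2\le\eta$ at the end.

Each increment of $G$ is orthogonal to the current $G$, so $\|G\|^2$ grows by exactly $Q_1(z)$. Summing (2.4) bounds its final value by $\Gamma^2/((1-2\delta)^2M)$. There are at most $n$ steps. □

### 2.3 Interactions Between Distinct Rows

The following extension is needed only for spectra with a gap.

**Theorem 2.3.** *There is an absolute constant $C$ with the following property. Let $L$ be a symmetric $n\times n$ matrix with zero diagonal, let $R$ have $n$ rows, and let $M\ge C(k+p+1)$ be an integer. In deterministic polynomial time one can find $w\ge0$ with at most $2M$ nonzero entries such that $\sum_i(w_i-1)c_i=0$, $\|E\|_2\le1/4$, $\|G\|\le2\Gamma/\sqrt M$, and*

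$$\|W^{1/2}LWR\|_F^2=O\big(\|L\|_2^2+\|L\|_F^2/M\big)\,\|R\|_F^2 .$$

*Proof.* Run the preceding algorithm with $\delta=1/72$ and a different choice of $z$. Its analysis applies to any $z$ on the current support that has entries in $[-1,1]$, one of them $-1$, and satisfies (2.3) and (2.4). For large $C$, it then gives every claim except the last.

Let $y_i$ be the rows of $LWR$, and track

$$\nu=\sum_{i,j}w_iw_jL_{ij}^2,\qquad P=\sum_iw_i\|y_i\|^2 .$$

Add three equations to (2.3). One preserves $\sum_iw_i\|r_i\|^2=\|R\|_F^2$. The other two make the terms linear in $z$ vanish in the updated values of $\nu$ and $P$.

Let $y_i'$ be the rows of $LW\operatorname{diag}(z)R$, and define

$$Q_4(z)=\sum_iw_iz_i^2\|y_i\|^2,\qquad Q_5(z)=\sum_iw_i\|y_i'\|^2.$$

By Cauchy–Schwarz,

$$\mu(Q_4)\le\sqrt{\ell P},\qquad\mu(Q_5)=\sum_jw_j\|r_j\|\Big(\sum_iw_iL_{ij}^2\Big)^{1/2}\le\sqrt\nu\,\|R\|_F.$$

**Choosing $z$.** We confine $z$ to $b=2(p+7)$ coordinates. For $J\subseteq\operatorname{supp}w$, let $\nu_J=\sum_{i,j\in J}w_iw_jL_{ij}^2$, and consider

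$$\frac{\ell}{|J|}\sum_{a=1}^5\frac{\mu_J(Q_a)}{\mu(Q_a)}+\frac{\ell(\ell-1)}{|J|(|J|-1)}\cdot\frac{\nu_J}{\nu},$$

omitting terms with $\mu(Q_a)=0$ or $\nu=0$. On the whole support this is at most $6$. Because $L$ has zero diagonal, its average over all single-element deletions from $J$ equals its value at $J$. Greedy deletion therefore finds a set $J$ of size $b$ with

$$\mu_J(Q_a)\le6b\,\mu(Q_a)/\ell\quad(a\le5),\qquad\nu_J\le6b^2\nu/\ell^2.$$

On $\mathbb R^J$ define $Q_6(z)=\sum_{i,j\in J}w_iw_jL_{ij}^2z_i^2$, which has $\mu_J(Q_6)\le\sqrt{b\nu_J}$. The $p+7$ equations leave a subspace of dimension at least $b/2$. Lemma 2.1, with all six $\omega_a$ equal to $1/6$, gives

$$\sqrt{Q_a(z)}\le72\mu(Q_a)/\ell\quad(a\le5),\qquad Q_6(z)\le864\,b\nu/\ell^2 .$$

In particular, (2.4) holds.

**The errors.** The increase in $\nu$ is $\sum_{i,j}w_iw_jL_{ij}^2z_iz_j\le Q_6(z)$. For large $C$, we thus have $\nu\le e^{864b/M}\|L\|_F^2\le2\|L\|_F^2$ throughout.

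Put $\xi=\|L\|_F\|R\|_F$. The increase in $P$ is

$$\begin{aligned}2\sum_iw_iz_i\langle y_i,y_i'\rangle+\sum_iw_i(1+z_i)\|y_i'\|^2&\le2\sqrt{Q_4(z)Q_5(z)}+2Q_5(z)\\&=O\big(\sqrt P\,\xi\,\ell^{-3/2}+\xi^2\ell^{-2}\big).\end{aligned}$$

Sum over the distinct values $\ell>M$. The largest value $P_*$ that $P$ attains satisfies

$$P_*\le\|LR\|_F^2+O\big(\sqrt{P_*}\,\xi/\sqrt M+\xi^2/M\big).$$

Hence $P_*=O(\|LR\|_F^2+\xi^2/M)$. □

## 3 Upper Bounds for Ridge Regression

### 3.1 General Spectra

Each singular direction contributes one row to the matrix $G$ of Lemma 1.5. We can set that row to zero using $d'$ equations, or approximate it at a price of $\tau_j/\epsilon$ data points. We choose the cheaper option in each direction.

**Theorem 3.1.** *Let $q\in\{0,\dots,d\}$ and $0<\delta\le1/3$. Let $M$ be a positive integer with $\eta=6\delta^{-1}\sqrt{\mathtt{sd}_\lambda/M}<1$. In deterministic polynomial time one can find weights on at most $qd'+M+4$ rows with*

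$$f(\tilde X)\le\Big(1+\frac{\sum_{j>q}\tau_j}{(1-2\delta)^2(1-\eta)^2M}\Big)\mathrm{OPT}.$$

*Proof.* Take $U$ and $R$ as in Section 1.4. Let $c_i$ consist of the first $q$ rows of $u_ir_i^T$, and $g_i$ of the remaining rows. Then $p=qd'$ and $k=\mathtt{sd}_\lambda$. By Cauchy–Schwarz,

$$\Gamma^2\le\|R\|_F^2\sum_{j>q}\tau_j\le\mathrm{OPT}\sum_{j>q}\tau_j.$$

Apply Theorem 2.2 and then Lemma 1.5. □

*Proof of Theorem 1.1.* If $D(\epsilon)\le1/2$, then $\tau_1\le\epsilon/2$ and the empty coreset works by (1.2).

Otherwise let $q$ count the $j$ with $\tau_j\ge\epsilon d'$, so that $D(\epsilon)=qd'+\sum_{j>q}\tau_j/\epsilon$. Note that $\mathtt{sd}_\lambda\le D(\epsilon)$. Take $\delta=1/4$ and $M=\lceil2304D(\epsilon)\rceil$. Then $\eta\le1/2$, and Theorem 3.1 gives an $\epsilon$-coreset of size $O(D(\epsilon))$.

For the second bound we may assume $\delta:=\epsilon^{1/4}\le1/12$, since otherwise it follows from the first. Take $q=0$ and

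$$M=\Big\lceil\frac{\mathtt{sd}_\lambda}{(1-2\delta)^2(1-6\delta)^2\epsilon}\Big\rceil.$$

Then $\eta\le6\delta$, and Theorem 3.1 gives an $\epsilon$-coreset of size at most $M+4$. □

### 3.2 Spectra with a Gap

When $\rho<1$, we can scale all weights by $\rho$ with little effect on the fit in the large directions. This damps the error in the small directions. With so few rows, however, the small directions can absorb part of each selected row's own residual, and we correct the weights for this.

*Proof of Theorem 1.2(a).* If $h=0$, use (1.2). If $\rho=1$ or $h=d$, then $\Psi=D$ and Theorem 1.1 applies. In the remaining case $\lambda>0$, and we rescale $A$ so that $\lambda=1$.

Split the columns as $A=[U_1\Sigma_1,\ A_2]$, where $\Sigma_1=\operatorname{diag}(\sigma_1,\dots,\sigma_h)$, $U_1^TU_1=I$ and $U_1^TA_2=0$. We have

$$\frac1{\rho\sigma_h}=\sqrt\epsilon,\qquad\|A_2\|_2^2\le2\epsilon\le\frac14,\qquad\kappa:=\|A_2\|_F^2\le2\sum_{j>h}\tau_j.$$

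**A reference solution.** In this proof, put

$$Y=\Sigma_1^{-1}U_1^TB,\qquad R=B-U_1\Sigma_1Y,\qquad\gamma=\sqrt{\epsilon\,\mathrm{OPT}}.$$

Then $U_1^TR=0$. Since $\tau_h\ge1-\epsilon$ and $\tau_{h+1}<\epsilon$,

$$\mathrm{OPT}=\operatorname{tr}\big[B^T(I+AA^T)^{-1}B\big]\ge(1-\epsilon)\big(\|Y\|_F^2+\|R\|_F^2\big).$$

The solution with row blocks $Y$ and $0$ has cost $\|Y\|_F^2+\|R\|_F^2\le(1+2\epsilon)\mathrm{OPT}$. Moreover, $H\preceq2\operatorname{diag}(\Sigma_1^2,I)$. By (1.1) and the triangle inequality, it suffices to find a coreset whose solution has row blocks $\tilde X_1,\tilde X_2$ with

$$\|\Sigma_1(\tilde X_1-Y)\|_F=O(\gamma),\qquad\|\tilde X_2\|_F=O(\gamma). \tag{3.1}$$

**Selecting the rows.** We apply Theorem 2.3. Let the $u_i$ be the rows of $[U_1,\sqrt\rho A_2]$, so that $T\preceq I$ and $k=h+\rho\kappa$. Let $L$ be $\rho A_2A_2^T$ with its diagonal set to zero. Then $\|L\|_2\le2\epsilon$ and $\|L\|_F^2\le\rho^2\kappa$.

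- If $d'\le1/\epsilon$, let $c_i=U_1^Te_ir_i^T$ and $g_i=\rho A_2^Te_ir_i^T$. Then $p=hd'$ and $\Gamma^2\le\rho^2\kappa\|R\|_F^2$.
- Otherwise let $p=0$ and $g_i=[U_1,\rho A_2]^Te_ir_i^T$. Then $\Gamma^2\le(h+\rho^2\kappa)\|R\|_F^2$.

Take $M$ to be a large constant times $h\min(d',1/\epsilon)+\rho\kappa+\rho^2\kappa/\epsilon$, rounded up. This is $O(\Psi(\epsilon))$.

For the resulting $W$, define

$$\bar U=W^{1/2}U_1,\quad\bar A=\sqrt\rho\,W^{1/2}A_2,\quad\bar R=W^{1/2}R,\quad F=W^{1/2}LW^{1/2}.$$

The spectral guarantee gives $\frac34I\preceq\bar U^T\bar U\preceq\frac54I$ and $\|\bar A\|_2^2\le1/2$. Since $U_1^TR=0$ and $\|A_2^TR\|_F=O(\gamma)$, the other guarantees give

$$\|\bar U^T\bar R\|_F+\sqrt\rho\,\|\bar A^T\bar R\|_F+\|F\bar R\|_F=O(\gamma). \tag{3.2}$$

**Correcting the weights.** Let $\Lambda$ be the diagonal part of $\bar A\bar A^T$. Both $\Lambda$ and $\bar A\bar A^T$ lie between $0$ and $I/2$, and $F=\bar A\bar A^T-\Lambda$. Hence $\|F\|_2\le1/2$. Our coreset uses the nonnegative weights

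$$\tilde W=\rho W(I-\Lambda)^{-1}.$$

Let $\tilde X$ be its solution, and put

$$Z=\Sigma_1(\tilde X_1-Y),\qquad N=(I-\Lambda)^{-1}W^{1/2}(B-A\tilde X).$$

The normal equations $\tilde X=A^T\tilde W(B-A\tilde X)$ become

$$\tilde X_1=\rho\,\Sigma_1\bar U^TN,\qquad\tilde X_2=\sqrt\rho\,\bar A^TN. \tag{3.3}$$

The second gives $(I-\Lambda)N=\bar R-\bar UZ-\bar A\bar A^TN$, that is, $(I+F)N=\bar R-\bar UZ$. Thus

$$N=\bar R-(I+F)^{-1}(F\bar R+\bar UZ). \tag{3.4}$$

Substituting into the first equation of (3.3) yields

$$\big(\bar U^T(I+F)^{-1}\bar U+\rho^{-1}\Sigma_1^{-2}\big)Z=\bar U^T\bar R-\bar U^T(I+F)^{-1}F\bar R-\rho^{-1}\Sigma_1^{-1}Y.$$

The matrix multiplying $Z$ is at least $I/2$. The right side has norm $O(\gamma)$, by (3.2) and $\|\rho^{-1}\Sigma_1^{-1}\|_2=\sqrt\epsilon$. Hence $\|Z\|_F=O(\gamma)$.

Now (3.4) gives $\|N-\bar R\|_F=O(\gamma)$. Together with (3.2) and (3.3), this gives $\|\tilde X_2\|_F=O(\gamma)$ and proves (3.1). □

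## 4 Deterministic Communication Protocol

### 4.1 Communication Model

Server $l\in\{1,\dots,s\}$ holds a block $[A_l,B_l]$ of rows and sends one message to a coordinator. A word holds an input entry, a column index, or $O(\log(2n/\epsilon))$ bits.

### 4.2 Merging Local Coresets

*Proof of Theorem 1.3.* Following Kacham and Woodruff, we divide the regularizer equally. Let $X_l$ minimize $f_l(X)=\|A_lX-B_l\|_F^2+(\lambda/s)\|X\|_F^2$. With $+$ denoting the pseudoinverse, put

$$H_l=A_l^TA_l+(\lambda/s)I,\quad U_l=A_l(H_l^+)^{1/2},\quad R_l=B_l-A_lX_l,\quad k_l=\|U_l\|_F^2.$$

Let $\gamma=1/\lceil3/\sqrt\epsilon\rceil$. A server with $A_l=0$ sends nothing. Every other server applies Theorem 2.2 to the rows of $U_l$, with $g_i=u_ir_i^T$, $c_i=1$ and $\delta=1/4$. Using $O(1+k_l/\epsilon)$ rows, it obtains weights $W_l$ for which

$$E_l=U_l^T(W_l-I)U_l,\qquad G_l=U_l^T(W_l-I)R_l$$

satisfy $\|E_l\|_2\le\gamma/2$ and $\|G_l\|_F\le(\gamma/2)\|R_l\|_F$.

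The server rounds the weights down to multiples of $\gamma/2$. As $\|U_l\|_2\le1$, both bounds still hold with $\gamma$ in place of $\gamma/2$. The weights sum to at most $n$, so each fits in a word. The server sends the selected rows and their weights, and the coordinator solves the combined weighted problem.

For the analysis, work in the row space of $A$ and put $C_l=H_l^{1/2}H^{-1/2}$. Then $\sum_lC_l^TC_l=I$, and the matrices of Lemma 1.5 are

$$E=\sum_lC_l^TE_lC_l,\qquad G=\sum_lC_l^T\big(G_l-E_lH_l^{1/2}(X^*-X_l)\big).$$

Therefore $\|E\|_2\le\gamma\le1/3$ and

$$\|G\|_F^2\le2\gamma^2\sum_l\big(\|R_l\|_F^2+\|H_l^{1/2}(X^*-X_l)\|_F^2\big)\le2\gamma^2\sum_lf_l(X^*)=2\gamma^2\,\mathrm{OPT}.$$

Lemma 1.5 gives the required accuracy.

It remains to show $\sum_lk_l\le s\cdot\mathtt{sd}_\lambda$. For $\lambda=0$, this follows from $\operatorname{rank}A_l\le\operatorname{rank}A$. For $\lambda>0$, the function $\varphi(K)=d-\lambda\operatorname{tr}(K+\lambda I)^{-1}$ is concave on positive semidefinite matrices, so

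$$\sum_lk_l=\sum_l\varphi(sA_l^TA_l)\le s\,\varphi(A^TA)=s\cdot\mathtt{sd}_\lambda.$$

Each row costs $O(t)$ words, and the bound follows. □

## 5 Lower Bounds for Ridge Regression

We construct one input for each of the two terms in $\Psi(\epsilon)$. Taking the input for the larger term proves Theorem 1.2(b). In Sections 5.1 and 5.2, fix the parameters of that theorem and assume $h\ge1$.

### 5.1 Large Singular Values

We adapt the block construction of Kacham and Woodruff by giving each block its own height and label scale.

**Theorem 5.1.** *There is an input with the prescribed singular values on which every $(\epsilon/4)$-coreset has at least $\frac12\sum_{j\le h}\min(d',\tau_j/\epsilon)$ rows.*

*Proof.* For $j\le h$, let $n_j=\min(d',\lfloor2\tau_j/\epsilon\rfloor)\ge\min(d',\tau_j/\epsilon)$. For each $l\le n_j$, create a row $(j,l)$ with features $(\sigma_j/\sqrt{n_j})e_j$ and label $\sqrt{n_j/\tau_j}\,e_l$. For each $j>h$, create one row $\sigma_je_j$ with label zero. The singular values are as prescribed, and

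$$\mathrm{OPT}\le\|B\|_F^2=\sum_{j\le h}n_j^2/\tau_j\le\frac2\epsilon\sum_{j\le h}n_j.$$

For each row $(j,l)$, we have $X^*_{jl}=(\sigma_j^2+\lambda)^{-1/2}$. If that row is omitted, then $\tilde X_{jl}=0$, because $A^TWA$ is diagonal and $(A^TWB)_{jl}=0$. By (1.1), each omission contributes $1$ to the excess cost. So at most $(\epsilon/4)\mathrm{OPT}\le\frac12\sum_jn_j$ of these rows can be omitted. □

### 5.2 Small Singular Values

Directions with $\tau_j<\epsilon$ need not be fitted at all. They still cost rows, because the rows needed to fit a larger direction can introduce error in them.

**Theorem 5.2.** *There is an input with the prescribed singular values on which every $(\epsilon/4)$-coreset has at least $\frac1{625}\max(\rho,\rho^2/\epsilon)\sum_{j>h}\tau_j$ rows.*

*Proof.* We may assume $h<d$. Then $\lambda>0$, and we rescale so that $\lambda=1$. Give each of $\sigma_1,\dots,\sigma_{h-1}$ its own row and column with label zero, and set all label columns but one to zero. These parts do not affect the cost of any coreset, so we ignore them.

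**The input.** Write $s=\sigma_h^2$ and $\tau=\tau_h\ge\epsilon$. For $1\le i\le d-h$, put $s_i=\sigma_{h+i}^2\le2\epsilon$, and let $\kappa=\sum_is_i\ge\sum_{j>h}\tau_j$. Index coordinates by $0,\dots,d-h$. Define

$$\Sigma=\operatorname{diag}(\sqrt s,\sqrt{s_1},\sqrt{s_2},\dots),\qquad v_0=0,\qquad v_i=\sqrt{s_i/\kappa}\quad(i\ge1).$$

Choose acute angles with $\sin\psi=\sqrt\epsilon$ and $\cos\chi=\sqrt\tau$. Then $s\sin^2\chi=\tau$ and $\phi:=\psi+\chi\le\pi/2$. Let $V$ be the rotation with

$$Ve_0=\cos\phi\,e_0+\sin\phi\,v,\qquad Vv=-\sin\phi\,e_0+\cos\phi\,v$$

that fixes the orthogonal complement of $e_0$ and $v$. Set

$$A=V\Sigma,\qquad r=\cos\psi\,v-\sin\psi\,e_0,\qquad b=AA^Tr+r.$$

The optimum has residual $r$ and equals

$$x^*=A^Tr=\Sigma(\sin\chi\,e_0+\cos\chi\,v).$$

In particular, $\sum_{i\ge1}(x_i^*)^2\le2\epsilon\tau$ and $\mathrm{OPT}\le1+2\tau$.

**What a coreset must satisfy.** Let $\tilde x$ be the solution of an $(\epsilon/4)$-coreset. Its excess cost obeys

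$$\|A(\tilde x-x^*)\|^2+\|\tilde x-x^*\|^2\le\epsilon(1+2\tau)/4\le\min(\epsilon,\tau/3). \tag{5.1}$$

Put $\tilde r=b-A\tilde x$, $\alpha=W\tilde r$, $\beta=V^T\alpha$ and $a=\langle v,\alpha\rangle$. The normal equations say $\tilde x=\Sigma\beta$.

Since $r_0=-\sqrt\epsilon$, (5.1) forces $\tilde r_0\le0$, and hence $\alpha_0\le0$. It also gives $s(\beta_0-\sin\chi)^2\le\frac13s\sin^2\chi$. Therefore

$$\tfrac25\sin\chi\le\beta_0=\alpha_0\cos\phi+a\sin\phi\le a\sin\phi. \tag{5.2}$$

As $\sin\phi\le(1+\sqrt{\epsilon s})\sin\chi\le(2/\rho)\sin\chi$, we conclude that $a\ge\rho/5$.

The vector $\alpha-\beta$ lies in the plane of rotation. So for $i\ge1$,

$$\alpha_i=\beta_i+cv_i,\qquad\text{where } c=a(1-\cos\phi)+\alpha_0\sin\phi\le a.$$

Let $S$ be the set of selected rows $i\ge1$. Put $\theta=|S|/\kappa$ and $y=(\sum_{i\in S}\tilde x_i^2)^{1/2}$. If $\epsilon\theta>1/4$, we are done. Otherwise,

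$$a=\sum_{i\in S}v_i\alpha_i=\kappa^{-1/2}\sum_{i\in S}\tilde x_i+c\sum_{i\in S}v_i^2\le\sqrt\theta\,y+2\epsilon\theta a,$$

and so

$$\rho/5\le a\le2\sqrt\theta\,y. \tag{5.3}$$

**The bound $\rho^2/\epsilon$.** By (5.1), $y\le\sqrt\epsilon+\sqrt{2\epsilon}\le\frac52\sqrt\epsilon$. Then (5.3) gives $\theta\ge\rho^2/(625\epsilon)$. This proves the theorem when $\rho\ge\epsilon$.

**The bound $\rho$.** Suppose $\rho<\epsilon$. Then $s>1/\epsilon$, so $\sin\phi\le2\sqrt\epsilon\le1/\sqrt2$. Thus (5.2) gives $|\alpha_0|\le a$, and hence $|c|\le a$. Because the weights are nonnegative,

$$0\le\alpha^T\tilde r=\alpha^Tr+\sum_i\tilde x_i(x_i^*-\tilde x_i).$$

We bound the terms on the right.

- We have $\alpha^Tr=a\cos\psi-\alpha_0\sin\psi\le2a$.
- Coordinate $0$ contributes at most $\beta_0\sqrt s\,|x_0^*-\tilde x_0|\le a$, by (5.1) and (5.2).
- For $i\ge1$ outside $S$, we have $\tilde x_i=-c\sqrt{s_i}\,v_i$. These coordinates contribute at most $|c|\sum_is_iv_i^2\le a$.
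- For $i\in S$, we have $|x_i^*|\le\kappa^{-1/2}$. These coordinates contribute at most $\sqrt\theta\,y-y^2$.

Using (5.3), we get $y^2\le4a+\sqrt\theta\,y\le9\sqrt\theta\,y$. Hence $y\le9\sqrt\theta$, and (5.3) gives $\theta\ge\rho/90$. □

### 5.3 The Leading Constant

*Proof of Theorem 1.4.* It is enough to treat $d'=1$, since further label columns can be zero. Let $\lambda=1$, $s=\sqrt\epsilon$ and $r=\mathbf 1/\sqrt n$. Set

$$A=\big(s\,rr^T+\gamma(I-rr^T)\big)^{1/2},\qquad b=(1+s)r,$$

where $\gamma>0$ is chosen so that $\mathtt{sd}_\lambda=\frac s{1+s}+(n-1)\frac{\gamma}{1+\gamma}=k$. As $n\to\infty$, we have $\gamma n\to k-s/(1+s)>k-s$. Fix $n$ large enough that $\gamma(n-k/\epsilon)\ge k-s$. Here $x^*=Ar$ and $\mathrm{OPT}=1+s$.

Consider an $\epsilon$-coreset of size $m$. We may assume $m\le k/\epsilon$. Also $m\ge1$, since the zero solution has excess cost at least $s>\epsilon(1+s)$. By the normal equations, $\tilde x=A\alpha$ for some $\alpha$ supported on the coreset. With $a=\alpha^Tr$, we have $\|\alpha\|^2\ge a^2n/m$. Hence

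$$\begin{aligned}\epsilon(1+s)\ge\|A(\alpha-r)\|^2&\ge s(1-a)^2+\gamma\frac{n-m}{m}a^2\\&\ge\Big(\frac1s+\frac m{\gamma(n-m)}\Big)^{-1},\end{aligned}$$

where the last step minimizes over $a$. Rearranging gives

$$m\ge(k-s)\Big(\frac1{\epsilon(1+s)}-\frac1s\Big)\ge\frac{k(1-s)(1-2s)}{\epsilon}\ge(1-3\sqrt\epsilon)\frac k\epsilon.\qquad\square$$

## References

H. Avron, K. L. Clarkson, and D. P. Woodruff. Sharper bounds for regularized data fitting. *APPROX/RANDOM*, 2017.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41(6):1704–1721, 2012.

C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal coresets for least-squares regression. *IEEE Trans. Inf. Theory*, 59(10):6880–6892, 2013.

X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.

M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

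M. Dolbeault, D. Krieg, and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.*, 63, 2023.

O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917, 2026.

A. Gajjar, S. Kumar, A. Makkar, C. Musco, and Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801, 2026.

S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data selection for ERMs. *COLT*, 2025.

B. Hassibi and D. G. Stork. Second order derivatives for network pruning: Optimal Brain Surgeon. *NIPS*, 1992.

S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.

A. Jambulapati, V. Reis, and K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. *SODA*, 2024.

P. Kacham and D. P. Woodruff. Optimal deterministic coresets for ridge regression. *AISTATS*, PMLR 108:4141–4150, 2020.

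L. C. Lau, R. Wang, and H. Zhou. Spectral sparsification by deterministic discrepancy walk. *SOSA*, 2025. arXiv:2408.06146.

Z. Liu and H. Wang. Weighted data selection: Sharp upper-half and five-dimensional laws. arXiv:2610.00101, 2026.

S. Neumayer, M. Schäfer, and T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

C. Niu, Z. Liao, Z. Ling, and M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. *ICML*, 2025.

V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

D. P. Woodruff and T. Yasuda. Coresets for multiple $\ell_p$ regression. *ICML*, 2024.

G. Zhang. Exact recovery thresholds for weighted data selection in vector-valued linear regression. arXiv:2608.30254, 2026a.

G. Zhang. Exact risk ratios for weighted data selection in linear regression. arXiv:2608.28007, 2026b.
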